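# Tighter Upper Bounds for Discrete Competitive Facility Location Problems, Exact on Networks of Bounded Max Leaf Number

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider Beresnev's leader–follower location problem with $m$ sites, $n$ clients, fixed opening costs, and preference orders. The follower maximizes profit and breaks ties against the leader. We construct a nonincreasing sequence of upper bounds $UB_0,UB_1,\dots$, none of which exceeds Beresnev's bound. For fixed $k$, the pseudo-Boolean function defining $UB_k$ is built in polynomial time. If the preferences are single-peaked on a given graph whose spanning trees have at most $\ell$ leaves, then $UB_\ell$ equals the optimum. For fixed $\ell$, it is computed, together with an optimal solution, in time $O(m^\ell(m+n))$. On path networks this lowers the known running time from $O(m^5)$ to $O(m^3)$. For an arbitrary network with a site and a client at every vertex and incomes depending only on the client, we compute in time $O(m^3)$ an upper bound with absolute error at most $8\beta g_{\max}$. Here $\beta=\sum_v\max\{\deg v-2,0\}$ and $g_{\max}$ is the follower's largest opening cost. Unless P = NP, the constant 8 cannot be made arbitrarily small in polynomial time. Under the Strong Exponential Time Hypothesis, no bound of constant relative accuracy can be computed on trees with $\ell$ leaves in time $O(m^{\ell-\varepsilon})$.

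Key words: *two-level programming, competitive location, upper bound, estimation function, max leaf number*

## INTRODUCTION

In the competitive facility location problem two firms enter a market in turn. The leader opens facilities first, the follower then opens facilities at some of the remaining sites, and each client goes to the open facility that he ranks highest. Both firms pay fixed opening costs. Merely evaluating a decision of the leader requires solving the follower's location problem, so exact methods depend on good upper bounds for the leader's profit.

Beresnev [1] obtained such a bound $UB$ by optimizing an auxiliary pseudo-Boolean *estimation function*. He also solved the problem on a path with $m$ vertices in time $O(m^5)$. Both results assume that the income from a client does not depend on the serving facility. The bound has no accuracy guarantee. On the two classes of random paths tested in [1], its average ratios to the optimum were 1.81 and 1.47.

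The construction was developed further in [2, 3], and bounds for related models were given in [4]. Beresnev and Melnikov [5] later introduced an exponential family of valid inequalities and a cut generation scheme that reaches the optimum; see also [6]. For general two-level programs with binary follower variables, a hierarchy of bounds based on locally optimal responses was proposed in [7]. These schemes solve mixed-integer programs at each step. Mel'nikov [8] showed that the problem is $\Sigma_2^P$-hard in general and NP-hard on stars. For the related centroid problem, in which the numbers of facilities are prescribed, Spoerhase and Wirth [9] proved that the discrete version is polynomial on paths and NP-hard on spiders. For the problem with fixed costs, we know of no published improvement of the $O(m^5)$ algorithm.

In this paper we strengthen both theorems of [1]. We refine the estimation function by terms that account exactly for the follower's behavior in regions surrounded by few leader facilities. For the profit-maximizing follower, this gives the following results.

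- The new bounds apply to all instances, including those with facility-dependent incomes. They never exceed $UB$ where the latter is defined.
- If the preferences are single-peaked on a graph of max leaf number $\ell$, then the bound of level $\ell$ is exact. For fixed $\ell$ it is computed in time $O(m^\ell(m+n))$. This covers paths, cycles, trees with boundedly many leaves, and subdivisions of any fixed graph. The ratio of $UB$ to the optimum is unbounded already on paths.
- For every network problem in the sense of [1], the bound of level 2 has absolute error at most $4\beta g_{\max}$. A second bound, with error at most $8\beta g_{\max}$, is computed in time $O(m^3)$. Vertices of degree 2 contribute nothing to $\beta$.

The order of the last error is optimal for polynomial algorithms unless P = NP. Under the Strong Exponential Time Hypothesis (SETH) [10], the exponent $\ell+1$ for networks cannot be lowered below $\ell$. We do not close this gap of one. As in [1], we do not claim that the estimation function can be optimized in polynomial time on arbitrary instances.

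Several ingredients come from earlier work. Splitting a path at the leader's facilities is used in [1, 9], and our starting estimate is that of [1]. Single-peakedness on a graph is studied in [11]. A single-level committee selection problem is solved on trees with few leaves in [12]. Dynamic programming over connected sets is a familiar device; see, for example, [13]. Our reduction from satisfiability uses the splitting of variables into groups from [14, 15].

Section 1 states the problems, and Section 2 rewrites them in terms of connected sets of sites. Section 3 gives the exact algorithms. Section 4 constructs the upper bounds and estimates their errors. Section 5 contains an example and the hardness results.

## 1. FORMULATION OF THE PROBLEMS

We use the following notation:

- $I=\{1,\dots,m\}$, $m\ge3$, is the set of sites, and $J=\{1,\dots,n\}$ is the set of clients;
- $f_i\ge0$ and $g_i\ge0$ are the opening costs of the leader and the follower, and $g_{\max}=\max_i g_i$;
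- $p_{ij}\ge0$ and $q_{ij}\ge0$ are their incomes from serving client $j$ at site $i$;
- $\prec_j$ is the linear order of client $j$, where $i\prec_j l$ means that $i$ is preferred to $l$;
- $i_j(O)$ is the best site for $j$ in a nonempty set $O\subseteq I$, and $\tau(j)=i_j(I)$ is the *peak* of $j$.

We write $f(X)=\sum_{i\in X}f_i$, and similarly for other sums. Running times count arithmetic operations, comparisons, and memory accesses.

The leader chooses a nonempty set $X\subseteq I$, and the follower chooses $Z\subseteq I\setminus X$. Client $j$ is served at $i_j(X\cup Z)$. Let $R(X,Z)$ and $Q(X,Z)$ be the resulting incomes of the leader and the follower. A *response* to $X$ is a set $Z$ that lexicographically maximizes the pair
$$\big(Q(X,Z)-g(Z),\,-R(X,Z)\big).\tag{1}$$
Put $L(X)=R(X,Z)-f(X)$, where $Z$ is a response. **Problem P1** is to find
$$OPT=\max_{X\ne\varnothing}L(X).$$
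This is problem (1)–(11) of [1], with the notion of optimality adopted there. That formulation also lets the follower refuse a client, but a refusal never improves the pair (1).

The theorems of [1] concern the case
$$p_{ij}=q_{ij}=b_j,\qquad i\in I,\ j\in J.\tag{2}$$
Under (2) we also consider the second problem of [1], which we call **Problem P2**. Here the follower maximizes $Q(X,Z)$, subject to the condition that each $z\in Z$ earns at least $g_z$. Every response in P1 satisfies this condition. Hence every upper bound for P1 is also an upper bound for P2, as noted in [1].

A connected graph $G$ on $I$ is *compatible* with the instance if every initial segment of every order $\prec_j$ induces a connected subgraph. One also says that the preferences are single-peaked on $G$. The complete graph is always compatible. We assume that a compatible graph is given.

In a *network problem*, condition (2) holds and $I=J$ is the vertex set of a connected graph $G$ with positive edge lengths. Client $j$ orders the sites by the distance $d(j,\cdot)$ and breaks ties in favor of the smaller index. The graph $G$ is then compatible: each $i\ne j$ has a neighbor that is strictly closer to $j$.

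The *max leaf number* $\ell(G)$ is the largest number of leaves of a spanning tree of $G$. It equals 2 for paths and cycles. We also put
$$\beta(A)=\sum_{v\in A}\max\{\deg v-2,\,0\},\qquad \beta=\beta(I).$$

## 2. EQUIVALENT FORMULATION IN TERMS OF CELLS

A *cell* is a nonempty proper subset $C\subset I$ that induces a connected subgraph. Its *boundary* $\partial C$ is the set of its neighbors outside $C$. Put $J(C)=\{j\mid\tau(j)\in C\}$.

Let $\operatorname{comp}(A)$ be the family of vertex sets of the components of $G[A]$. The members of $\operatorname{comp}(I\setminus X)$ are the *cells of $X$*. Thus a cell $C$ is a cell of $X$ exactly when $C\cap X=\varnothing$ and $\partial C\subseteq X$.

**Lemma 1.** *If $C$ is a cell, $j\in J(C)$, and $\partial C\subseteq O$, then $i_j(O)\in C\cup\partial C$.*

*Proof.* The initial segment of $\prec_j$ ending at $i_j(O)$ is connected and contains $\tau(j)\in C$. If $i_j(O)$ were outside $C\cup\partial C$, this segment would contain a site of $\partial C\subseteq O$ preceding $i_j(O)$, which is impossible. □

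Let $C$ be a cell, $D\subseteq\partial C$, and $Z\subseteq C$. Give the sites of $D$ to the leader and those of $Z\cup(\partial C\setminus D)$ to the follower. Let $R_C$ and $Q_C$ be their incomes from the clients in $J(C)$. Define
$$\pi(C,D,Z)=(Q_C-g(Z),\,-R_C),\qquad \Phi(C,D)=\max_{Z\subseteq C}\pi(C,D,Z).$$
Maxima of pairs are always lexicographic. This order is preserved by addition, so a sum of independently chosen pairs is maximal exactly when each summand is maximal.

Let $r(C)$ be minus the second coordinate of $\Phi(C,\partial C)$, and put
$$e_v=\sum_{j:\,\tau(j)=v}p_{vj}-f_v,\qquad e'_v=\sum_{j:\,\tau(j)=v}q_{vj}-g_v .$$

A client whose peak belongs to $X$ is served there. By Lemma 1, the pair (1) therefore equals a term independent of $Z$ plus the sum of $\pi(C,\partial C,Z\cap C)$ over the cells of $X$. Consequently, under every response the leader receives exactly $r(C)$ from $J(C)$, and
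$$L(X)=e(X)+\sum_{C\in\operatorname{comp}(I\setminus X)}r(C).\tag{3}$$
In terms of the characteristic vector $x$ of $X$, this reads
$$L(x)=\sum_{v\in I}e_vx_v+\sum_C r(C)\chi_C(x),\qquad \chi_C(x)=\prod_{i\in\partial C}x_i\prod_{i\in C}(1-x_i),$$
where $C$ ranges over all cells.

Lemma 1 also shows that a follower's facility in a cell $C$ of $X$ serves only clients in $J(C)$. So the constraints of P2 separate over the cells as well. Formula (3) holds for P2 with $r(C)$ replaced by $r'(C)$, the least income left to the leader from $J(C)$ by a feasible set $Z\subseteq C$.

Finally, define
$$T(C)=\max_{Y\subseteq C}\Big\{e(Y)+\sum_{C'\in\operatorname{comp}(C\setminus Y)}r(C')\Big\}.$$

**Lemma 2.** *For every cell $C$ and every $D\subseteq\partial C$,*
$$\Phi(C,D)=\max\Big\{\pi(C,D,\varnothing),\ \max_{v\in C}\Big[(e'_v,0)+\sum_{C'\in\operatorname{comp}(C\setminus\{v\})}\Phi(C',D\cap\partial C')\Big]\Big\},\tag{4}$$
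$$T(C)=\max\Big\{r(C),\ \max_{v\in C}\Big[e_v+\sum_{C'\in\operatorname{comp}(C\setminus\{v\})}T(C')\Big]\Big\}.\tag{5}$$
*Moreover,*
$$OPT=\max_{v\in I}\Big[e_v+\sum_{C'\in\operatorname{comp}(I\setminus\{v\})}T(C')\Big].\tag{6}$$

*Proof.* Suppose that $v\in Z\subseteq C$. The clients with peak $v$ are served at $v$. Each $C'\in\operatorname{comp}(C\setminus\{v\})$ satisfies $\partial C'\subseteq\partial C\cup\{v\}$, so its whole boundary is open. The leader owns exactly the part $D\cap\partial C'$ of it. By Lemma 1,
$$\pi(C,D,Z)=(e'_v,0)+\sum_{C'}\pi(C',D\cap\partial C',Z\cap C').$$
The sets $Z\cap C'$ can be chosen independently. Hence the bracket in (4) is the maximum over all $Z$ containing $v$. Adding the case $Z=\varnothing$ gives (4).

Likewise, if $v\in Y$, then the components of $C\setminus Y$ are those of the sets $C'\setminus Y$, and the sets $Y\cap C'$ can be chosen independently. This proves (5). The same argument applied to (3) proves (6). □

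## 3. PROBLEMS ON GRAPHS OF BOUNDED MAX LEAF NUMBER

In this section $\ell(G)\le\ell$, where $\ell$ is fixed. Constants in $O(\cdot)$ may depend on $\ell$.

**Lemma 3.** *Every cell $C$ satisfies $|\partial C|\le\ell$. In particular, all degrees are at most $\ell$.*

*Proof.* Take a spanning tree of $G[C]$ and attach every vertex of $\partial C$ to it as a leaf. Extend the result to a spanning tree of $G$ by attaching one vertex at a time. No such step decreases the number of leaves. □

The algorithm for P1 has two phases.

In the first phase we list the cells. For each $B\subseteq I$ with $1\le|B|\le\ell$, find the components of $G-B$ in time $O(m)$ and keep those whose boundary is $B$. Such a component is identified by $B$ together with the least of its vertices adjacent to $\min B$. Hence there are $O(m^\ell)$ cells, and their identifiers address a table of size $O(m^\ell)$. Sort the cells by cardinality, and tabulate the rank of each site in each order.

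In the second phase we evaluate (4) and (5) in order of increasing $|C|$. There are at most $2^\ell$ sets $D$, and each $\pi(C,D,\varnothing)$ takes time $O(n)$.

It remains to identify the components of $C\setminus\{v\}$ quickly. Run one depth-first search of $G[C]$, storing the preorder intervals and low points. The component of $C\setminus\{v\}$ containing a given vertex is then found in constant time by inspecting the at most $\ell$ children of $v$. Every such component contains a neighbor of $v$. Its boundary consists of $v$ and those vertices of $\partial C$ that have a neighbor in it. Thus locating the at most $\ell+\ell^2$ neighbors of $\{v\}\cup\partial C$ gives all the required identifiers.

Each cell is therefore processed in time $O(m+n)$. Formula (6) gives the optimum, and tracing back the maximizing choices gives an optimal solution.

For P2 we need another way to compute the cell values. Call $Z\subseteq C$ *minimal* if it has the least cardinality among the feasible sets attaining $r'(C)$.

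**Lemma 4.** *If $Z$ is minimal, then each $z\in Z$ is joined to $\partial C$ by a path with inner vertices in $C\setminus Z$. Moreover, $|Z|\le3\ell-2$.*

*Proof.* Deleting $z$ does not decrease the incomes of the other facilities, so it preserves feasibility. By minimality, some client $j$ then moves from $z$ to a site $x\in\partial C$. The initial segment of $\prec_j$ ending at $x$ is connected and meets $Z\cup\partial C$ only in $z$ and $x$. It contains the required path.

Let $K_1,\dots,K_s$ be the components of $(C\cup\partial C)\setminus Z$ that meet $\partial C$. Then $s\le\ell$, and each $z\in Z$ is adjacent to some $K_i$. Start with $K=K_1$. While some $K_i$ is outside $K$, take a shortest path in $G[C\cup\partial C]$ from $K$ to the union of the remaining $K_i$. Add this path and the component it reaches to $K$.

An inner vertex of the path that belongs to $Z$ is adjacent to $K$ or to a remaining $K_i$. Since the path is shortest, it is the second or the penultimate vertex. So the final connected set $K$ contains at most $2(s-1)$ vertices of $Z$. All other vertices of $Z$ are neighbors of $K$, and by Lemma 3 there are at most $\ell$ of them. □

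Enumeration now gives all values $r'(C)$ in time $O(m^{4\ell-2}n)$. Then (5) and (6), with $r'$ in place of $r$, solve P2.

On a path this can be done faster. Label the sites $1,\dots,m$ along the path, and add dummy sites $0$ and $m+1$ that every client ranks last. For $u<w$, consider the clients with peaks strictly between $u$ and $w$. Let $\alpha(u,w)$ be the total income from those who prefer $u$ to $w$, and $\alpha'(u,w)$ that from the others. These numbers are computed in time $O(m^2n)$. By compatibility, $\alpha(u,w)$ is nondecreasing in $w$, and $\alpha'(u,w)$ is nonincreasing in $u$.

By the first assertion of Lemma 4, a minimal set in the cell between $a$ and $a'$ has at most two sites. The empty set and the singletons are checked in time $O(m)$ per cell. Write $\bar b_z$ for the total income from clients with peak $z$. A pair $z<z'$ is feasible exactly when
$$\alpha'(a,z)+\bar b_z+\alpha(z,z')\ge g_z,\qquad \alpha'(z,z')+\bar b_{z'}+\alpha(z',a')\ge g_{z'}.$$
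It leaves the leader the income $\alpha(a,z)+\alpha'(z',a')$. Decreasing $z$ preserves the second inequality and does not increase this income. So for each $(a,z')$ it suffices to keep the least $z$ between $a$ and $z'$ that satisfies the first inequality. These sites are tabulated in time $O(m^3)$, after which each cell has $O(m)$ candidates.

We have established the following result.

**Theorem 1.** *Let $\ell$ be fixed, and let a compatible graph $G$ with $\ell(G)\le\ell$ be given. Then P1, with arbitrary nonnegative incomes, is solvable in time $O(m^\ell(m+n))$. Under (2), P2 is solvable in time $O(m^{4\ell-2}n)$, and in time $O(m^2(m+n))$ if $G$ is a path. In particular, both network problems on a path are solvable in time $O(m^3)$.*

*Remark.* Alman and Vassilevska Williams [16] showed that all distances in an $m$-vertex digraph with polynomially bounded integer weights and no negative cycles can be found in time $O(m^{3-\varepsilon})$ for some $\varepsilon>0$. The same time bound follows for the network problem P1 on a path with polynomially bounded integer data.

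Indeed, $\alpha$ and $\alpha'$ are then found in time $O(m^2\log m)$ by prefix sums and binary search. Form an acyclic digraph on the sites $z$ and on source and sink copies $a^-$ and $a^+$ of $0,\dots,m+1$. Its arcs go from smaller to larger labels and have the following values:

| Arc | Value |
|---|---|
| $a^-\to z$ | $(\alpha'(a,z)+b_z-g_z,\ -\alpha(a,z))$ |
| $z\to z'$ | $(\alpha(z,z')+\alpha'(z,z')+b_{z'}-g_{z'},\ 0)$ |
| $z\to c^+$ | $(\alpha(z,c),\ -\alpha'(z,c))$ |
| $a^-\to c^+$ | $(0,\ -\alpha(a,c)-\alpha'(a,c))$ |

For the cell $C$ between $a$ and $c$, the best path from $a^-$ to $c^+$ has value $\Phi(C,\partial C)$. After encoding $(\xi_1,\xi_2)$ as $-(b(J)+1)\xi_1-\xi_2$, one distance computation gives all $r(C)$. Maximizing (3) is then a longest path problem over the consecutive leader sites and takes time $O(m^2)$, as in [1].

## 4. UPPER BOUNDS ON THE OBJECTIVE FUNCTION

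In this section we consider P1 with an arbitrary compatible graph.

We first recall the construction of [1], which assumes (2). Put $N(i,j)=\{h\in I\mid h\prec_j i\}$. The set $I_j$ consists of the sites $i$ such that
$$g_h>\sum_{j':\ h\in N(i,j')\subseteq N(i,j)}b_{j'}\qquad\text{for all }h\in N(i,j).\tag{7}$$
In particular, $\tau(j)\in I_j$. In our notation, the bound of [1, Theorem 2] is
$$UB=\max_{X\ne\varnothing}\Big\{\sum_{j:\ X\cap I_j\ne\varnothing}b_j-f(X)\Big\}.\tag{8}$$
We need the following form of [1, Lemma 1]. The argument is the one given there.

**Lemma 5.** *Assume (2), and let $Z$ be a response to $X$. If a client $j$ with $b_j>0$ is served at $i\in X$, then $i\in I_j$.*

*Proof.* No site of $N(i,j)$ is open. Suppose that (7) fails for $h$. All clients in the sum, including $j$, are served at $i$ and would move to $h$ if it were opened. So adding $h$ to $Z$ does not decrease the follower's profit and strictly decreases the leader's income. This contradicts the definition of a response. □

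If (2) holds, put $u_{ij}=b_j$ for $i\in I_j$ and $u_{ij}=0$ for $i\notin I_j$. If (2) does not hold, put $u_{ij}=p_{ij}$. For a cell $C$, define
$$u(C)=\sum_{j\in J(C)}u_{i_j(\partial C),\,j},\qquad \delta(C)=u(C)-r(C).$$
Since $C$ is a cell of $X=\partial C$, Lemma 5 gives $\delta(C)\ge0$ under (2). In the other case this inequality is immediate.

Let $\mathcal C_k$ be the family of cells $C$ such that every cell $C'\subseteq C$ has $|\partial C'|\le k$. The *estimation function of level $k$* is
$$L_k(x)=-\sum_{i\in I}f_ix_i+\sum_{j\in J}\sum_{i\in I}u_{ij}x_i\prod_{h\in N(i,j)}(1-x_h)-\sum_{C\in\mathcal C_k}\delta(C)\chi_C(x).\tag{9}$$
Put $UB_k=\max_{x\ne0}L_k(x)$.

**Theorem 2.** *For every instance of P1 with a given compatible graph $G$, the following hold.*

(a) *For all $k\ge0$ and $X\neq\varnothing$, we have $L(X)\le L_{k+1}(X)\le L_k(X)$. Hence*
$$OPT\le\dots\le UB_2\le UB_1\le UB_0 .$$
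*Under (2), also $UB_0\le UB$.*

(b) *For fixed $k$, expression (9) has $O(mn+m^{k+1})$ terms and is constructed in polynomial time.*

(c) *If $\ell(G)\le k$, then $L_k(X)=L(X)$ for all $X\ne\varnothing$, and $UB_k=OPT$. For fixed $k$, this number is then computed in time $O(m^k(m+n))$.*

*Proof.* The first two sums in (9) together equal $\sum_ju_{i_j(X),j}-f(X)$. By Lemma 1, this is $e(X)+\sum_Cu(C)$, where $C$ ranges over the cells of $X$. Comparing with (3), we obtain
$$L_k(X)-L(X)=\sum_{C\in\operatorname{comp}(I\setminus X),\ C\notin\mathcal C_k}\delta(C).\tag{10}$$
Since $\delta\ge0$ and $\mathcal C_k\subseteq\mathcal C_{k+1}$, the pointwise inequalities follow. Under (2), $u_{i_j(X),j}$ is at most $b_j$ and vanishes if $X\cap I_j=\varnothing$. Thus $UB_0\le UB$ by (8), which proves (a).

There are $O(m^{k+1})$ cells with at most $k$ boundary vertices, and they are listed by enumerating their boundaries. Every cell properly contained in $C$ lies in a component of $C\setminus\{v\}$ for some $v\in C$. Hence $C\in\mathcal C_k$ exactly when $|\partial C|\le k$ and $\operatorname{comp}(C\setminus\{v\})\subseteq\mathcal C_k$ for all $v\in C$. This recognizes $\mathcal C_k$ in order of increasing cardinality. It also shows that recursion (4) stays within $\mathcal C_k$, with at most $2^k$ sets $D$ per cell. So all coefficients are computed in polynomial time, which proves (b).

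If $\ell(G)\le k$, then all cells belong to $\mathcal C_k$ by Lemma 3. Now (c) follows from (10) and Theorem 1. □

The inequalities in (a) hold pointwise, so the bounds also apply to the subsets of solutions that arise in branch and bound. On a dense graph, the low levels may coincide with level zero. For networks, however, the error can be estimated in advance.

If $C$ is a cell, then $G[C]$ has at least $|C|-1$ edges. The number $\operatorname{out}(C)$ of edges leaving $C$ therefore satisfies
$$|\partial C|\le\operatorname{out}(C)\le\sum_{v\in C}\deg v-2(|C|-1)\le2+\beta(C).\tag{11}$$

**Lemma 6.** *In a network problem, every cell $C$ satisfies*
$$0\le r(C)\le u(C)\le(2+2\beta(C))\,g_{\max}.$$

*Proof.* Only the last inequality needs proof. If $w$ lies on a shortest path from $v$ to $x$, then
$$N(x,w)\subseteq N(x,v).\tag{12}$$
Indeed, $h\prec_w x$ implies $d(v,h)\le d(v,w)+d(w,h)\le d(v,x)$. If $d(v,h)=d(v,x)$, then $d(w,h)=d(w,x)$, and so $h<x$.

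For $v\in C$, put $x(v)=i_v(\partial C)$. Let the *parent* of $v$ be the next vertex on some shortest path from $v$ to $x(v)$. The parent is either $x(v)$ or a vertex $w\in C$, and in the latter case $x(w)=x(v)$ by (12). We obtain a rooted forest on $C$, whose roots are the vertices with parents in $\partial C$.

Let $P(v)$ be the path in this forest from $v$ to its root $h$. Followed by $x=x(v)$, it is a shortest path. For every $w\in P(v)$ we thus have $h\in N(x,w)\subseteq N(x,v)$. Call $v$ *marked* if $x(v)\in I_v$. For a marked vertex, (7) gives $b(P(v))<g_h\le g_{\max}$.

The number $u(C)$ is the total income from the marked vertices. They are covered by the paths $P(v)$ for which $v$ is marked and has no marked proper descendant. The number of these paths is at most the number of childless vertices. There are at most $\operatorname{out}(C)$ roots, and a vertex $v$ has at most $\deg v-1$ children. So the number of childless vertices is at most $\operatorname{out}(C)+\beta(C)\le2+2\beta(C)$. □

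**Theorem 3.** *For every network problem P1, the following hold.*

(a) *If $k\ge2$, then*
$$0\le UB_k-OPT\le\frac{2k}{k-1}\,\beta g_{\max}\le4\beta g_{\max}.$$

(b) *In time $O(m^3)$ one can find a number $U$ and a solution $X$ such that*
$$L(X)\le OPT\le U\le L(X)+8\beta g_{\max}.$$

*Proof.* (a) A cell $C\notin\mathcal C_k$ contains a cell with at least $k+1$ boundary vertices. By (11), $\beta(C)\ge k-1$. The cells of $X$ are disjoint, so (10) has at most $\beta/(k-1)$ summands. By Lemma 6, their sum is at most $\big(2\beta/(k-1)+2\beta\big)g_{\max}$ for every $X$.

(b) Let $S$ be the set of vertices of degree at least 3. If $S=\varnothing$, then $G$ is a path or a cycle, and Theorem 1 applies. Otherwise, call a cell $C$ *plain* if $C\cup\partial C$ avoids $S$. Let $\Lambda(X)$ be obtained from (3) by omitting the cells that are not plain.

A vertex $v\in S$ either lies in one cell of $X$ or borders at most $\deg v$ of them. Hence at most $\sum_{v\in S}\deg v\le3\beta$ cells are omitted. Lemma 6 gives
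$$\Lambda(X)\le L(X)\le\Lambda(X)+8\beta g_{\max}.$$
It therefore suffices to maximize $\Lambda$ over nonempty sets and put $U=\max\Lambda+8\beta g_{\max}$.

Partition $I$ into the singletons of $S$ and the components of $G-S$. A plain cell and its boundary lie in a single part. So $\Lambda$ is a sum of independent functions on the parts, each vanishing at the empty set.

A component $P$ of $G-S$ is a path, and each of its $O(|P|^2)$ subpaths has at most two neighbors. Apply (4) and (5) to these subpaths, replacing $r(C)$ by zero when $C$ is not plain. The inner maximum in (5) for $C=P$ gives the best nonempty choice in $P$. This takes time $O(|P|^3)$.

Finally, combine the best nonempty choices in all parts where their value is positive. If there is no such part, take the single best choice. Including the computation of distances, the total time is $O(m^3)$. □

## 5. AN EXAMPLE AND THE LIMITS OF ATTAINABLE ACCURACY

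All instances in this section are network problems with integer data. Call a cost *prohibitive* if it equals $b(J)+1$. The follower never pays such a cost, and a leader who pays it has negative profit. Unspecified costs are prohibitive, and unspecified incomes are zero.

**Example.** Consider the path $a_0,u_1,v_1,a_1,\dots,u_t,v_t,a_t$, in which the edges $a_{i-1}u_i$, $u_iv_i$, and $v_ia_i$ have lengths 2, 1, and 2. At $u_i$ and $v_i$, put $b=2$ and $g=3$. At each $a_i$, put $b=f=1$, except that $b_{a_0}=2$.

We have $N(a_{i-1},u_i)=\{u_i,v_i\}$, and the corresponding sums in (7) contain only the client $u_i$. Thus $a_{i-1}\in I_{u_i}$ and, symmetrically, $a_i\in I_{v_i}$. Taking $X=\{a_0,\dots,a_t\}$ in (8) gives $UB\ge4t+1$.

On the other hand, let $X\subseteq\{a_0,\dots,a_t\}$, and suppose that after a response the leader serves a client outside $X$. By (12), some leader facility serves one of its neighbors, say $a_{i-1}$ serves $u_i$. Then neither $u_i$ nor $v_i$ is open. The client $v_i$ is at distance 3 from $a_{i-1}$ and at least 4 from every follower facility, so the leader serves it too. Opening $u_i$ would then gain the follower at least $4-3>0$, a contradiction. Hence $L(X)=b(X)-|X|$, and
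$$UB\ge4t+1,\qquad UB_2=OPT=1 .$$

We now show how little room is left for improving Theorems 1 and 3. Following [1], we measure relative accuracy by the ratio to the optimum. A bound $U$ has *accuracy $\rho$* if $OPT\le U\le\rho\cdot OPT$ whenever $OPT>0$. For P2, the optimum of P2 is meant.

**Theorem 4.** *Let $c$ be a fixed positive integer.*

(a) *There is $\eta>0$ such that, unless P = NP, no polynomial algorithm finds for every network problem P1 a number $U$ with $OPT\le U\le OPT+\eta\beta g_{\max}$.*

(b) *Fix $\ell\ge2$ and $0<\varepsilon\le1$. Suppose that a bound of accuracy $m^c$ can be computed in time $O(m^{\ell-\varepsilon})$ for network problems P1 on trees with $\ell$ leaves and polynomially bounded data. Then satisfiability of CNF formulas with $\nu$ variables and $\mu$ clauses is decidable in time $2^{(1-\varepsilon/\ell)\nu}(\nu+\mu)^{O(1)}$, and SETH fails.*

(c) *For both P1 and P2, computing a bound of accuracy $m^c$ on stars is NP-hard.*

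*Proof of* (a). For some $\eta_0>0$, it is NP-hard to approximate the vertex cover number $\operatorname{vc}(\Gamma)$ of a cubic graph $\Gamma=(V,E)$ within the factor $1+\eta_0$ [17]. By treating components separately, we may assume that $\Gamma$ is connected.

Subdivide each edge $e$ by a vertex $y_e$ into two edges of length 1. Attach a new vertex $z_e$ to $y_e$ by an edge of length 2. Put $b_{y_e}=2$ and $g_{z_e}=1$, and put $g=7$ at all other vertices. Put $f=1$ on $V$.

Let $X\subseteq V$. If $X$ does not cover $e$, then $y_e$ is at distance at least 3 from $X$. Every response captures this client, since otherwise adding $z_e$ would be profitable. If $s$ edges are uncovered, it follows that
$$L(X)\le2|E|-2s-|X|\le2|E|-\operatorname{vc}(\Gamma).$$

If $X$ is a vertex cover, then a follower facility can capture only those $y_e$ that lie within distance 1 of it. It earns nothing at $z_e$ and at most 6 elsewhere, so the response is empty. Thus $OPT=2|E|-\operatorname{vc}(\Gamma)$. Finally,
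$$\beta g_{\max}=7(|V|+|E|)=\tfrac{35}{2}|V|\le35\operatorname{vc}(\Gamma).$$
For sufficiently small $\eta$, the number $U$ would therefore approximate $\operatorname{vc}(\Gamma)$ within $1+\eta_0$.

*Proof of* (b). Add dummy variables if necessary, and split the variables into $\ell$ groups of size $\lceil\nu/\ell\rceil$. Number the assignments of each group by $a=1,\dots,A$, where $A=2^{\lceil\nu/\ell\rceil}$. Put $\sigma_s(a,t)=1$ if assignment $a$ of group $s$ satisfies clause $t$, and $\sigma_s(a,t)=0$ otherwise.

*The tree.* It consists of $\ell$ paths, called *legs*, issuing from a center $z_0$. Put $h=2(\mu+1)$, $\lambda=2hA$, $\theta_1=1$, and $\theta_s=-1$ for $s\ge2$. For $1\le s\le\ell$, $1\le a\le A$, and $0\le t\le\mu$, place the following vertices:

| Vertex | Leg | Distance from the center |
|---|---|---|
| $z_t$ | $1$ | $4t$ |
| $y_{sat}$ | $s$ | $\lambda+ha+2\theta_st-1$ |
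| $x_{sa}$ | $s$ | $2\lambda+2ha$ |

Thus $m=\ell A(\mu+2)+\mu+1$. Every $y$-vertex is farther from the center than every $z$-vertex, and closer than every $x$-vertex. Along leg $s$, the vertices $y_{sat}$ occur in increasing lexicographic order of $(a,\theta_st)$.

A $y$-vertex on leg $s$ at distance $\xi$ from the center prefers $z_t$ to $x_{sa}$ exactly when
$$\xi-4\theta_st<2\lambda+2ha-\xi,\qquad\text{that is,}\qquad \xi<\lambda+ha+2\theta_st .$$
There are no ties, since $\xi$ is odd and the last expression is even. So $z_t$ wins against $x_{sa}$ precisely the $y$-vertices of leg $s$ up to and including $y_{sat}$. A $y$-vertex prefers every $z_t$ to the $x$-vertices on other legs. The center prefers every $z_t$ to all $x$-vertices.

*Incomes.* Put
$$\kappa=m^c+1,\qquad H=2\ell\mu+2,\qquad K=(\ell-1)H+\kappa,\qquad M=K+H .$$
Let $\Delta_s(a,0)=0$, and for $t\ge1$ let
$$\Delta_1(a,t)=K+2\ell t-2\sigma_1(a,t),\qquad \Delta_s(a,t)=-2\ell t-2\sigma_s(a,t)\quad(s\ge2).$$
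The function $\Delta_1$ increases in $t$ and takes values in $[0,M]$. For $s\ge2$, $\Delta_s$ decreases in $t$ and takes values in $[-H,0]$. Hence the numbers $Ma+\Delta_s(a,t)$ are nonnegative and nondecreasing along leg $s$.

Assign their successive differences as incomes, so that the $y$-vertices of leg $s$ up to and including $y_{sat}$ have total income $Ma+\Delta_s(a,t)$. Let $W_s$ be the total income of all $y$-vertices on leg $s$, and let $W=\sum_sW_s$. Put $b_{z_0}=W+2$.

*Costs.* For $t\ge1$, let $\gamma_t=K-2\ell(\ell-2)t-1\ge0$. Put
$$g_{z_0}=W+1,\qquad g_{z_t}=W+1+\gamma_t,\qquad f_{z_0}=b(J)-1,$$
$$f_{x_{1a}}=W_1-Ma-K,\qquad f_{x_{sa}}=W_s-Ma+H\quad(s\ge2).$$
These costs are positive, since $W_1=MA+\Delta_1(A,\mu)$ and $W_s=MA$ for $s\ge2$. All data are polynomially bounded in $m$.

*The optimum.* If $z_0\in X$, then $L(X)\le1$. Equality holds for $X=\{z_0\}$, because the follower can then earn at most $W$ and opens nothing.

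It remains to consider sets $X$ of $x$-vertices. Let $P$ be the set of legs that meet $X$, and let $a_s$ be the least index used on leg $s\in P$. Opening $z_0$ alone gives the follower a positive profit. Any $z_t$ captures the center, so a second facility adds at most $W$ and does not pay for itself. Every response is therefore a single vertex $z_t$, and
$$L(X)\le\sum_{s\in P}\big(W_s-Ma_s-\Delta_s(a_s,t)-f_{x_{sa_s}}\big).\tag{13}$$
Equality holds if $X$ has one vertex on each leg in $P$.

For $s\ge2$, the summand in (13) is $-H-\Delta_s(a_s,t)\le0$. For $s=1$, it is $K-\Delta_1(a_1,t)$, which is negative when $t\ge1$. So $L(X)>0$ requires that $1\in P$ and that the response be $z_0$.

Suppose that $1\in P$. For $t\ge1$, the follower's profit at $z_t$ minus its profit at $z_0$ equals
$$\sum_{s\in P}\Delta_s(a_s,t)-\gamma_t=2\ell t(\ell-|P|)+1-2\sum_{s\in P}\sigma_s(a_s,t).$$
If $|P|<\ell$, this number is positive. If $|P|=\ell$, it is negative when $(a_1,\dots,a_\ell)$ satisfies clause $t$, and equals 1 otherwise. Thus the response is $z_0$ exactly when all legs are used and the assignment satisfies the formula. In that case the right-hand side of (13) is $K-(\ell-1)H=\kappa$.

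Consequently, $OPT=\kappa>m^c$ if the formula is satisfiable, and $OPT=1$ otherwise. A bound of accuracy $m^c$ distinguishes these cases. The instance is built in time $2^{\nu/\ell}(\nu+\mu)^{O(1)}$ and has $m=O(2^{\nu/\ell}\mu)$ vertices, which gives the stated running time.

*Proof of* (c). Hardness on stars goes back to [8]. We give a short reduction because we need a gap, and for both problems. Take a Subset Sum instance with positive integers $a_1,\dots,a_t$, total $A$, and target $s$, where $1\le s\le A$. Form a star with center $0$, leaves $1,\dots,t$, and unit lengths. With $\kappa=m^c+1$, put
$$b_i=\kappa a_i,\qquad f_i=\kappa Aa_i\quad(1\le i\le t),\qquad b_0=\kappa(As+1-A).$$
The total income is $B=\kappa(As+1)$. Put $f_0=B-1$ and $g_0=B-\kappa s+1$.

The best solution containing the center has profit 1. Against a set $X$ of leaves, a follower facility at the center would earn $B-\kappa a(X)$. In both problems it is therefore opened exactly when $a(X)<s$, and then the leader's profit is $\kappa(1-A)a(X)\le0$. If $a(X)\ge s$, the leader's profit is $\kappa\big(1-A(a(X)-s)\big)$. So the optimum is $\kappa$ if some subset sums to $s$, and 1 otherwise. Theorem 4 is proved. □

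Contracting the inner vertices of a spanning tree shows that $G$ has the star with $\ell(G)$ leaves as a minor. Hence a minor-closed class that omits some star has bounded max leaf number. Theorems 1 and 4(c) now show exactly how far the polynomial solvability established for paths in [1] extends among such classes.

**Corollary.** *Let $\mathcal G$ be a minor-closed class of graphs. If $\mathcal G$ omits some star, then the network problems P1 and P2 on the connected graphs of $\mathcal G$ are solvable in polynomial time. Otherwise, for every fixed positive integer $c$, it is NP-hard even to compute an upper bound of accuracy $m^c$ for either problem.*

## REFERENCES

1. V. L. Beresnev, "Upper Bounds for Objective Functions of Discrete Competitive Facility Location Problems," J. Appl. Indust. Math. **3** (4), 419–432 (2009).
2. V. L. Beresnev and A. A. Melnikov, "Approximation Algorithms for the Competitive Facility Location Problem," Diskretn. Anal. Issled. Oper. **17** (6), 3–19 (2010).
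3. V. Beresnev, "Branch-and-Bound Algorithm for a Competitive Facility Location Problem," Comput. Oper. Res. **40**, 2062–2070 (2013).
4. A. V. Kononov, Yu. A. Kochetov, and A. V. Plyasunov, "Competitive Facility Location Models," Comput. Math. Math. Phys. **49** (6), 994–1009 (2009).
5. V. Beresnev and A. Melnikov, "Approximation of the Competitive Facility Location Problem with MIPs," Comput. Oper. Res. **104**, 139–148 (2019).
6. V. L. Beresnev and A. A. Melnikov, "Upper Bound for the Competitive Facility Location Problem with Demand Uncertainty," Dokl. Math. **108** (3), 438–442 (2023).
7. X. Shi, O. A. Prokopyev, and T. K. Ralphs, "Mixed Integer Bilevel Optimization with a $k$-Optimal Follower: A Hierarchy of Bounds," Math. Program. Comput. **15**, 1–51 (2023).
8. A. A. Mel'nikov, "Computational Complexity of the Discrete Competitive Facility Location Problem," J. Appl. Indust. Math. **8** (4), 557–567 (2014).
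9. J. Spoerhase and H.-C. Wirth, "$(r,p)$-Centroid Problems on Paths and Trees," Theoret. Comput. Sci. **410**, 5128–5137 (2009).
10. R. Impagliazzo and R. Paturi, "On the Complexity of $k$-SAT," J. Comput. System Sci. **62**, 367–375 (2001).
11. B. Escoffier, O. Spanjaard, and M. Tydrichová, "Recognizing Single-Peaked Preferences on an Arbitrary Graph: Complexity and Algorithms," arXiv:2004.13602 (2020).
12. D. Peters, L. Yu, H. Chan, and E. Elkind, "Preferences Single-Peaked on a Tree: Multiwinner Elections and Structural Results," arXiv:2007.06549 (2020).
13. A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto, "The Traveling Salesman Problem in Bounded Degree Graphs," ACM Trans. Algorithms **8** (2), Article 18 (2012).
14. R. Williams, "A New Algorithm for Optimal 2-Constraint Satisfaction and Its Implications," Theoret. Comput. Sci. **348**, 357–365 (2005).
15. M. Pătraşcu and R. Williams, "On the Possibility of Faster SAT Algorithms," in *Proc. 21st ACM–SIAM Symposium on Discrete Algorithms* (2010), pp. 1065–1075.
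16. J. Alman and V. Vassilevska Williams, "Truly Subquadratic 3SUM and Truly Subcubic APSP via Triangles in Sparse Lopsided Graphs," arXiv:2610.06783 (2026).
17. M. Chlebík and J. Chlebíková, "Complexity of Approximating Bounded Variants of Optimization Problems," Theoret. Comput. Sci. **354**, 320–338 (2006).
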